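# The Complexity of Computing the Classification-Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of meta learning a finite collection of separated bandits is governed by its *classification-coefficient*, which measures how unevenly the best test splits the worst subset of tasks. With $M$ tasks and $K$ tests, this is a maximum over exponentially many subsets. We ask whether it can be computed. For two-valued arms, greedy decision trees estimate it within $O(\log M)$, and no better ratio is possible for the optimal depth of a tree. We show that the approximability of the coefficient is instead $\Theta(\log\log(MK))$. A deterministic polynomial-time algorithm attains this ratio, and improving its order would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The algorithm extends to arbitrary reward distributions if the separation parameter is relaxed by a factor $O(\log\log M)$. With a relaxation below $2$, even a ratio $M^{1-\xi}$ is NP-hard, for every $\xi>0$. Finally, we give an approximation scheme for the *decision-estimation coefficient*, which links classification to regret lower bounds. For the square loss, the exponent of its running time is optimal up to an additive constant under the Strong Exponential Time Hypothesis.

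## 1 Introduction

In *latent bandits* (Maillard & Mannor, 2014; Hong et al., 2020), an agent faces an unknown member of a known collection $\mathbb M$ of $M$ bandits. Mutti et al. (2025) treat this as a classification problem: the agent runs tests until it recognizes the task, and then it exploits. If the tasks are $\lambda$-separated, they bound the regret over $H$ rounds by $O(\lambda^{-2}C_\lambda(\mathbb M)\log^2(MH))$, where $C_\lambda(\mathbb M)$ is the *classification-coefficient*. A randomized version $\widetilde C_\lambda(\mathbb M)$ appears in their lower bound, which concerns collections whose informative arms take two values.

Suppose that meta training has produced a table describing how $M$ groups of patients respond to $K$ diagnostic tests. Before deploying a plan, we would like to evaluate the coefficient. If it is large, we would also like to see the groups responsible, since these are the ones for which a new test is needed. The definition suggests no better method than inspecting every subset of tasks.

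*Can we efficiently find the subset of tasks that is hardest to classify?*

To our knowledge, the best available answer comes from greedy decision trees. For two-valued arms, the hardest node of the greedy tree is within $O(\log M)$ of the hardest subset, as follows from Arkin et al. (1993) and Bshouty & Makhoul (2018). One might expect this to be optimal, because the minimum depth of a tree is as hard to approximate as set cover (Laber & Nogueira, 2004). We show that the coefficient can be approximated exponentially better when $K$ is polynomial in $M$, and we determine the best ratio up to constants.

Section 2 defines the problem. In Section 3, we give an $O(\log\log(MK))$-approximation and prove a matching hardness result. We also show that, for general rewards, the separation parameter has to be relaxed. In Section 4, we turn to the decision-estimation coefficient, which optimizes over priors rather than subsets. A learner that updates its posterior on simulated coin flips finds a nearly least favorable prior with inverse-polynomial probability, and this yields an approximation scheme. Section 5 discusses related work. All proofs are in the Appendix.

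## 2 Problem setting

We are given $M\ge2$ tasks and an explicit list of $K$ tests. A test is an arm or, in a contextual bandit, a policy. Let $d_k(i,j)$ be the Hellinger distance between the observations of test $k$ in tasks $i$ and $j$, that is, the $L_2$ distance between the square roots of their densities. The input is the table of these distances, and running times count arithmetic operations. The algorithm of Section 3 only needs each $d_k$ to be a pseudometric.

**Classification-coefficients.** For $S\subseteq[M]$, let $\bar S^k_\lambda(i):=\{j\in S: d_k(i,j)\ge\lambda\}$ be the tasks that test $k$ rules out when the true task is $i$. Define

$$c_\lambda(S):=\min_{k\in[K]}\max_{i\in S}\frac{|S|}{|\bar S^k_\lambda(i)|},\qquad \tilde c_\lambda(S):=\min_{p\in\Delta([K])}\max_{i\in S}\frac{|S|}{\mathbb E_{k\sim p}|\bar S^k_\lambda(i)|},$$

where division by zero gives $\infty$. Both are easy to evaluate on a given set, and $1\le\tilde c_\lambda(S)\le c_\lambda(S)$. The coefficients of Mutti et al. (2025) are

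$$C_\lambda(\mathbb M):=\max_{|S|>1}c_\lambda(S),\qquad \widetilde C_\lambda(\mathbb M):=\max_{|S|>1}\tilde c_\lambda(S).$$

**Discrete collections.** We call a collection *discrete* if the relation $d_k(i,j)<\lambda$ is an equivalence for every $k$. The main example is that of *two-valued* arms, as in the `hard` family of Mutti et al. (2025). There, test $k$ is a Bernoulli arm with mean $(1+\lambda)/2$ on a set of tasks $e_k$ and mean $(1-\lambda)/2$ elsewhere. In this case

$$c_\lambda(S)=\frac{|S|}{\max_k\min(|S\cap e_k|,\,|S\setminus e_k|)},\qquad \tfrac12c_\lambda(S)\le\tilde c_\lambda(S)\le c_\lambda(S). \tag{1}$$

The lower bound on $\tilde c_\lambda$ follows from Lemma A.1.

**Notation.** A *prior* is a vector $w\in\Delta([M])$, and $w(B):=\sum_{i\in B}w_i$. We set

$$J:=\lceil\log_2\log_2(2M)\rceil,\qquad \Lambda:=\lceil\ln(MK)\rceil,\qquad L:=\lceil\log_2\Lambda\rceil+1 .$$

## 3 Approximating the classification-coefficient

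We first look for a prior on which every test is uninformative, and then round it to a subset.

Call a prior $w$ *$(\theta,r)$-flat* if $\max_iw_i\le\theta$ and, for every test $k$, some set $B_k$ of $d_k$-diameter at most $r$ has $w(B_k)\ge1-\theta$. If $c_\lambda(S)$ is finite, the uniform prior on $S$ is $(1/c_\lambda(S),2\lambda)$-flat.

Given the sets $B_k$, finding a flat prior is a linear program. The difficulty is that there are exponentially many ways to choose these sets. We guess them one at a time, from lists supplied by the following lemma.

**Lemma 3.1.** *Let $d$ be a pseudometric on $[M]$, let $w$ be a prior with full support, and let $\theta\in[1/M,1/2]$. In polynomial time we can find one of the following:*

*(i) a set of diameter at most $8J\lambda$ and mass at least $1-\theta$;*

*(ii) a family $\mathcal B$ of at most $M$ nonempty sets, each of mass at most $1-\theta$, such that $\sum_{B\in\mathcal B}w(B)^2\le1$ and every set of diameter at most $2\lambda$ is contained in a member of $\mathcal B$.*

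Algorithm 1 tries each member of the family and discounts the tasks outside it. The number $P$ records how surprising the guesses made so far have been.

---
**Algorithm 1** Find a Flat Prior

1. **input** distances $d_k$, separation $\lambda$, level $\theta\in[1/M,1/2]$
2. Initialize a queue with the node $(a,P)=((1,\dots,1),\,1)$
3. **while** the queue is not empty **do**
   - Remove a node $(a,P)$ and set $w=a/\|a\|_1$.
   - If $w_i>\theta$ for some $i$, let $\mathcal B=\{[M]\setminus\{i\}\}$.
   - Otherwise, apply Lemma 3.1 to every test. If all tests give (i), **return** $w$ and the sets found. If not, take $\mathcal B$ from a test that gives (ii).
   - For each $B\in\mathcal B$ with $w(B)P\ge M^{-4}$, enqueue $(a',w(B)P)$. Here $a'$ is obtained from $a$ by multiplying the entries outside $B$ by the power of two in $(w(B)/4,\,w(B)/2]$.
4. **return** failure
---

Only polynomially many nodes have $P\ge M^{-4}$. On the other hand, a correct but surprising guess moves a large amount of weight toward the hidden flat prior. The total movement is limited by $\ln M$, so the correct sequence of guesses is never discarded.

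**Lemma 3.2.** *Algorithm 1 runs in polynomial time, and any prior it returns is $(\theta,8J\lambda)$-flat. It does not fail if a $(\theta/8,2\lambda)$-flat prior exists.*

Weights below $\theta/\Lambda$ can be rounded by sampling. The larger weights occupy only $L-1$ dyadic scales.

**Lemma 3.3.** *Given a $(\theta,r)$-flat prior and its sets $B_k$, we can compute in deterministic polynomial time a set $S$ with $|S|>1$ and $\tilde c_{\lambda'}(S)\ge1/(12\theta L)$ for every $\lambda'>r$.*

Together, the two lemmas give our main algorithmic result.

**Theorem 3.4.** *There is a deterministic polynomial-time algorithm that, on any collection, returns a set $S$ with $|S|>1$ and*

$$\tilde c_{9J\lambda}(S)\ \ge\ \frac{C_\lambda(\mathbb M)}{192L}.$$

*On discrete collections, $9J\lambda$ can be replaced by $\lambda$, so that*

$$\tilde c_\lambda(S)\le\widetilde C_\lambda(\mathbb M)\le C_\lambda(\mathbb M)\le O(\log\log(MK))\cdot\tilde c_\lambda(S).$$

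### 3.1 Necessity of the losses

The factor $L$ in Theorem 3.4 is optimal, already for two-valued arms.

**Theorem 3.5.** *Consider separated collections with two-valued arms, and either of the coefficients $C_\lambda(\mathbb M)$ and $\widetilde C_\lambda(\mathbb M)$.*

*(a) Approximating it within any constant factor is NP-hard.*

*(b) For some $c>0$, no polynomial-time algorithm approximates it within $c\log\log(MK)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

The reduction encodes one constraint satisfaction problem at $\Theta(\log\log n)$ different scales. A satisfying assignment selects equally many tasks at each scale, and their contributions add up. Without such an assignment, every subset is dominated by a single scale.

On discrete collections, Lemma 3.2 approximates within a constant the smallest $\theta$ for which a flat prior exists. The double logarithm therefore comes entirely from the requirement that all tasks in $S$ count equally.

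For general collections, Theorem 3.4 also relaxes the separation. Some relaxation is necessary.

**Theorem 3.6.** *For every $\kappa\in[1,2)$ and $\xi\in(0,1/2)$, there is $\lambda>0$ for which it is NP-hard to distinguish $C_\lambda(\mathbb M)\ge M^{1-\xi}$ from $C_{\kappa\lambda}(\mathbb M)\le M^{\xi}$. This holds for $\lambda$-separated Bernoulli bandits whose means take five values.*

## 4 An approximation scheme for the decision-estimation coefficient

Let the tests be all the arms, with means $\mu_{ik}\in[0,1]$ and gaps $\Delta_i(k)=\max_{k'}\mu_{ik'}-\mu_{ik}$. Mutti et al. (2025) derive their regret lower bound through the coefficient

$$\mathrm{dec}_\gamma(\mathbb M):=\max_{\omega\in\Delta([M])}\ \min_{p\in\Delta([K])}\ \max_{i\in[M]}\ \mathbb E_{k\sim p}\big[\Delta_i(k)-\gamma\,\mathbb E_{j\sim\omega}\,d_k(i,j)^2\big].$$

The square-loss version $\mathrm{dec}^{\rm sq}_\gamma$ of Foster et al. (2021) has $(\mu_{ik}-\mathbb E_{j\sim\omega}\mu_{jk})^2$ in place of $\mathbb E_{j\sim\omega}d_k(i,j)^2$. For fixed $\omega$, both are linear programs, but the maximization over $\omega$ is not concave. Enumerating sparse priors, as in Lipton et al. (2003), gives additive error $\eta$ in time $M^{O(\gamma^2\eta^{-2}\log(MK))}$. This is superpolynomial even for constant $\gamma$ and $\eta$.

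Factoring the Gram matrix of the root densities, we write $d_k(i,j)=\|\phi_{ik}-\phi_{jk}\|$ with $\phi_{ik}\in\mathbb R^D$, $D\le M$ and $\|\phi_{ik}\|\le1$. Let $m_k(u):=\sum_iu_i\phi_{ik}$ and $\Delta_u(k):=\sum_iu_i\Delta_i(k)$. For a pair of priors $z=(u,\omega)$, set $\bar z:=(u+\omega)/2$ and

$$I_k(z):=\sum_{i,j}u_i\omega_j\|\phi_{ik}-\phi_{jk}\|^2,\qquad F_\gamma(z):=\min_k\big[\Delta_u(k)-\gamma I_k(z)\big].$$

By the minimax theorem, $\mathrm{dec}_\gamma=\max_zF_\gamma(z)$. Similarly, $\mathrm{dec}^{\rm sq}_{2\gamma}=\max_uF_\gamma(u,u)$ with $\phi_{ik}=\mu_{ik}$, because the mean minimizes the expected squared distance. To cover both cases, let $\mathcal Z$ be either the set of all pairs or the set of pairs with $u=\omega$.

Fix $\varepsilon\in(0,1)$. Each prior $w$ defines a surrogate objective

$$G_w(z,k):=\Delta_u(k)-(1-\varepsilon)\gamma\,\big[I_k(z)+2\|m_k(\bar z)-m_k(w)\|^2\big],$$

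which is concave in $z$ (Appendix B.2.1). Algorithm 2 solves the surrogate problem while moving $w$ at random.

---
**Algorithm 2** Self-Play

1. **input** $\gamma,\varepsilon,\eta$
2. Set $\zeta=\eta/(512\gamma D)$, $s=\varepsilon\sqrt\zeta$, $T=\lceil\varepsilon^{-1}\zeta^{-2}\ln(2M)\rceil$, and let $w$ be uniform
3. **for** $t=0,\dots,T-1$ **do**
   - Find $z_t\in\mathcal Z$ and $p_t\in\Delta([K])$ with $\max_{z\in\mathcal Z}\mathbb E_{k\sim p_t}G_w(z,k)\le\min_kG_w(z_t,k)+\eta/2$.
   - Draw an arm $k\sim p_t$, a uniform coordinate $j\in[D]$, and a uniform sign $\sigma$.
   - For all $i$ simultaneously, set $w_i\leftarrow w_i(1+\sigma sy_i)$, where $y_i=(\phi_{ik}-m_k(w))_j$.
4. **return** the $z_t$ with the largest $F_{(1-\varepsilon)\gamma}(z_t)$
---

The update is Bayes' rule for a coin that shows $\sigma$ with probability $(1+\sigma sy_i)/2$ in task $i$. The analysis uses the potential $\prod_iw_i^{\bar z^*_i/\varepsilon}$, where $z^*$ is an optimal pair. This potential starts at $M^{-1/\varepsilon}$ and never exceeds one, yet it grows in expectation as long as $z_t$ is a poor solution.

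**Theorem 4.1.** *Let $\gamma\ge1/2$ and $\varepsilon,\eta,\delta\in(0,1)$. Algorithm 2 runs in time $\mathrm{poly}(M,K,\gamma,1/\varepsilon,1/\eta)$. With probability at least $1-\delta$, the best output $\hat z$ of $\lceil2M^{1/\varepsilon}\ln(1/\delta)\rceil$ independent runs satisfies*

$$F_{(1-\varepsilon)\gamma}(\hat z)\ \ge\ \max_{z\in\mathcal Z}F_\gamma(z)-\eta .$$

*In particular, we obtain a value between $\mathrm{dec}_\gamma(\mathbb M)-\eta$ and $\mathrm{dec}_{(1-\varepsilon)\gamma}(\mathbb M)$, and likewise for $\mathrm{dec}^{\rm sq}$.*

The exponent does not depend on $\gamma$ or $\eta$. This matters because regret bounds use values of $\gamma$ and $1/\eta$ that are polynomial in the horizon. No separation is assumed. Since the gaps are at most one, we also have $\mathrm{dec}_{(1-\varepsilon)\gamma}\le\mathrm{dec}_\gamma+\varepsilon$, so the theorem gives an additive approximation scheme as well.

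For the square loss, the exponent $1/\varepsilon$ is tight.

**Theorem 4.2.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. Fix an integer $1/\varepsilon\ge4$ and $\xi\in(0,1)$. No bounded-error algorithm returns a prior with the guarantee of Theorem 4.1 for $\mathrm{dec}^{\rm sq}$ in time $O(M^{1/\varepsilon-1-\xi})$. This holds even when $\gamma$ is constant and $K$ and $1/\eta$ are $O(M)$.*

## 5 Related work

We are not aware of earlier results on the approximability of either coefficient beyond the greedy and enumeration bounds described above.

**Meta learning bandits.** The classification-coefficients and their connection to regret are due to Mutti et al. (2025). Their computational analysis concerns the construction of an exploration plan. Our proofs use only their definitions.

**Exact learning and decision trees.** For two-valued arms, $1/C_\lambda$ is the splitting parameter with which Servedio & Gortler (2004) bound classical and quantum query complexity. Also, $C_\lambda$ is within an additive one of the *density* of Bshouty & Makhoul (2018). Theorems 3.4 and 3.5 thus determine the approximability of both parameters. Arunachalam et al. (2026) study fractional analogues of the splitting parameter, and our flat priors are a relaxation in the same spirit. The optimal depth of a tree is NP-hard to approximate within $o(\log M)$ (Laber & Nogueira, 2004; Dinur & Steurer, 2014).

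**Decision-estimation coefficients.** These were introduced by Foster et al. (2021), and Mutti et al. take their variant from Chen et al. (2022). The associated learning algorithms solve the inner game for a given reference model. Theorem 4.1 addresses the outer maximization, which is needed to evaluate the regret bounds.

**Techniques.** Lemma 3.1 is a region-growing argument of the kind used by Seymour (1995) and, for nearest neighbor search, by Indyk (2001, 2002). The discounting in Algorithm 1 follows Littlestone & Warmuth (1994), and the derandomized rounding follows Raghavan (1988). The proof of Theorem 3.5 uses alphabet reduction by codes, as in Dinur & Harsha (2013). Superimposing several scales is an idea from the hardness of unique coverage (Demaine et al., 2008). The random process in Algorithm 2 is a localization scheme in the sense of Eldan (2013) and Chen & Eldan (2022).

## 6 Conclusion

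For discrete collections, the hardest subset of tasks can be found within a factor $\Theta(\log\log(MK))$, and no better under a standard complexity assumption. The least favorable prior of the decision-estimation coefficient can be approximated arbitrarily well. Both algorithms return a witness that can be checked directly. They require an explicit list of tests, and we have not optimized the degree of the polynomial in Theorem 3.4.

Two questions remain open. For general rewards, the necessary relaxation of $\lambda$ lies between $2$ and $O(\log\log M)$, and we do not know whether a constant suffices. We also do not know whether Theorem 4.2 extends from the square loss to $\mathrm{dec}_\gamma$.

## A Auxiliary Lemmas

**Lemma A.1.** *Suppose that, for every $k$, one can remove at most $m$ tasks from $S$ so that the rest have $d_k$-diameter less than $\lambda$. Then $\tilde c_\lambda(S)\ge|S|/(2m)$.*

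*Proof.* A pair separated by test $k$ contains a removed task, so $\sum_{i\in S}|\bar S^k_\lambda(i)|\le2m|S|$. Hence, for every $p$, some $i\in S$ has $\mathbb E_{k\sim p}|\bar S^k_\lambda(i)|\le2m$. ∎

We use three published hardness results. A *label cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$.

**Lemma A.2** (Raz, 1998; Feige, 1998, Section 2). *There is a constant $c_0$ such that, for $\delta\in(0,1/2)$, a 3SAT formula of size $n$ can be mapped in time $n^{O(\log(1/\delta))}$ to a label cover instance on a simple biregular graph, with degrees and alphabet sizes at most $\delta^{-c_0}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.*

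**Lemma A.3** (Zuckerman, 2007). *For every $\xi\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\xi}$ from those with independence number at most $n^\xi$.*

**Lemma A.4** (Karthik et al., 2018, Theorem 1.5). *Assume SETH, and fix an integer $t\ge2$, a real $\xi>0$, and a constant $t'\ge t$. Given an $n$-vertex graph with a dominating set of size $t$, no $O(n^{t-\xi})$-time algorithm finds a dominating set of size at most $t'$.*

As usual, the randomized form of SETH gives Lemma A.4 for randomized algorithms.

## B Proofs

### B.1 Proofs of Section 3

#### B.1.1 Proof of Lemma 3.1

Let $B_j(c):=\{i:d(c,i)\le2j\lambda\}$. Call a set *narrow* if its diameter is at most $2\lambda$. A narrow set that meets $B_j(c)$ is contained in $B_{j+1}(c)$. Note also that $2^{-2^J}\le1/(2M)$.

**Case 1: $w(B_J(c))\ge1/2$ for some $c$.** Let $y_j:=1-w(B_j(c))$. If $y_{2J}\le\theta$, then $B_{2J}(c)$ satisfies (i).

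Otherwise, some $j\in\{J,\dots,2J-1\}$ has $y_{j+1}\ge y_j^2$. Indeed, if there were none, we would have $y_{2J}<y_J^{2^J}\le1/(2M)<\theta$. Take

$$\mathcal B=\{B_{j+1}(c),\ [M]\setminus B_j(c)\}.$$

Every narrow set lies in one of these two sets. Their masses are positive, with $1-y_{j+1}<1-\theta$ and $y_j\le1/2\le1-\theta$. The sum of the squared masses is at most $1-y_{j+1}+y_j^2\le1$.

**Case 2: $w(B_J(c))<1/2$ for all $c$.** Start with $W=[M]$ and repeat the following while $w(W)>1/2$. Let $c$ be the heaviest task in $W$, and let $x_j:=w(W\cap B_j(c))$. Then $x_0>1/(2M)$ and $x_J<1/2$. Some $j\in\{0,\dots,J-1\}$ has $x_{j+1}^2\le x_j$, since otherwise $x_0<x_J^{2^J}<1/(2M)$. Add $W\cap B_{j+1}(c)$ to $\mathcal B$, and remove $B_j(c)$ from $W$. When the loop ends, add $W$ to $\mathcal B$ if it is nonempty.

There are at most $M$ members, each of mass at most $1/2$. The squared mass of a member added in the loop is at most the mass removed in that step, and the final $W$ has $w(W)^2\le w(W)$. So the squared masses sum to at most one. A narrow set is contained in the member added at the first step that removes one of its points. If there is no such step, it is contained in the final $W$. ∎

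#### B.1.2 Proof of Lemma 3.2

Any returned prior is flat by construction.

**Running time.** Every family used by the algorithm has $\sum_Bw(B)^2\le1$ and $0<w(B)\le1-\theta$. By induction, the values $P^2$ at each depth of the search sum to at most one. Hence at most $M^8$ nodes are enqueued at each depth. At depth $h$ we have $P\le(1-\theta)^h$, so the depth is at most $4\theta^{-1}\ln M\le4M\ln M$.

**Correctness.** Consider a step along a set $B$ of mass $x=w(B)$, whether or not the resulting node is enqueued. It multiplies $\|a\|_1$ by at most

$$x+\tfrac x2(1-x)=\tfrac12x(3-x)\le\sqrt x,$$

where we used $3r-r^3\le2$ for $r=\sqrt x\in[0,1]$. Therefore every node satisfies

$$\|a\|_1\le M\sqrt P. \tag{2}$$

Let $u$ be a $(\theta/8,2\lambda)$-flat prior. Every family used by the algorithm has a member $B$ with $u(B)\ge1-\theta/8$. For the family $\{[M]\setminus\{i\}\}$, this holds because $u_i\le\theta/8$. For the others, it is the covering property in Lemma 3.1.

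Follow such members from the root. Since $\ln(1/x)\ge\theta$ and $\theta+\ln4\le2$, each step decreases $\sum_iu_i\ln a_i$ by at most

$$\frac\theta8\ln\frac4x\ \le\ \frac{\theta+\ln4}{8}\ln\frac1x\ \le\ \frac14\ln\frac1x .$$

Along this path, we thus have $\|a\|_1\ge\prod_ia_i^{u_i}\ge P^{1/4}$. Together with (2), this gives $P\ge M^{-4}$. So whenever a node of the path is processed without returning, its successor is enqueued. The depth is bounded, so the algorithm returns a prior. ∎

#### B.1.3 Proof of Lemma 3.3

If $\theta L>1/12$, any pair of tasks will do. Otherwise, let $O_k:=[M]\setminus B_k$, so that $w(O_k)\le\theta$. By Lemma A.1, it suffices to find $S$ with $|S|>1$ and

$$|S\cap O_k|\le6\theta L|S|\quad\text{for all }k. \tag{3}$$

Partition the tasks into the classes $X_\ell=\{i:2^{-\ell}\theta<w_i\le2^{1-\ell}\theta\}$ for $1\le\ell<L$, and $X_L=\{i:w_i\le2^{1-L}\theta\}$. Some class $X_\ell$ has mass at least $1/L$.

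If $\ell<L$, take $S=X_\ell$. Then $|S\cap O_k|\le2^\ell$ and $|S|\ge2^{\ell-1}/(\theta L)>1$, which gives (3).

If $\ell=L$, include each $i\in X_L$ in $S$ independently with probability $\Lambda w_i/\theta\le1$. Then $\mathbb E|S|\ge\Lambda/(\theta L)$, and $\mathbb E\,2^{|S\cap O_k|}\le\prod_{i\in O_k}(1+\Lambda w_i/\theta)\le e^\Lambda$. Define

$$\Psi:=|S|-M\sum_k2^{|S\cap O_k|-3\Lambda}.$$

Since $MK(e/8)^\Lambda\le MKe^{-\Lambda}\le1$, we have $\mathbb E\Psi\ge\Lambda/(\theta L)-1\ge\Lambda/(2\theta L)$.

The conditional expectations of $\Psi$ are explicit sums of products. Fixing the tasks one at a time, we can therefore find deterministically a set $S$ with $\Psi\ge\Lambda/(2\theta L)$. This set has $|S|\ge\Lambda/(2\theta L)>1$. Moreover, $\Psi>0$ and $|S|\le M$ force $|S\cap O_k|<3\Lambda$ for every $k$. This gives (3). ∎

#### B.1.4 Proof of Theorem 3.4

If two tasks are at distance less than $2\lambda$ under every test, return this pair. It has $\tilde c_{9J\lambda}=\infty$.

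Otherwise, $C:=C_\lambda(\mathbb M)$ is finite, because a set with $c_\lambda(S)=\infty$ has diameter less than $2\lambda$ under every test. Let $S^*$ attain $C$. Finiteness gives $C\le|S^*|\le M$. For every $k$, some $i\in S^*$ is at distance less than $\lambda$ from all but at most $|S^*|/C$ tasks of $S^*$. Hence the uniform prior on $S^*$ is $(1/C,2\lambda)$-flat.

Run Algorithm 1 for every power of two $\theta\in[1/M,1/2]$, and apply Lemma 3.3 to the output for the smallest successful $\theta$. If all runs fail, return any pair. If $C<16$, the claim follows from $\tilde c_{9J\lambda}(S)\ge1$. If $C\ge16$, one of the levels tried lies in $[8/C,16/C)$, and it succeeds by Lemma 3.2. Therefore $\tilde c_{9J\lambda}(S)\ge C/(192L)$.

On a discrete collection, run the same procedure with the pseudometrics $d'_k=9J\lambda\cdot\mathbf 1\{d_k\ge\lambda\}$. At both thresholds $\lambda$ and $9J\lambda$, these separate exactly the pairs that $d_k$ separates at $\lambda$. ∎

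#### B.1.5 Proof of Theorem 3.5

**Construction.** Let $g$ be a sufficiently large integer, which will be the number of scales. Set $Q=2^g$ and $\beta=Q^{-2}$, and apply Lemma A.2 with $\delta=Q^{-8}$. We may assume that $Q\ge64$ and $|\Sigma_U|\le Q^{8c_0}\le2^Q$.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\max(Q^2,|\Sigma_V|)$, and regard $\Sigma_V$ as a subset of $\mathbb F$. Let $\mathcal H$ be the set of affine maps $\mathbb F\to\mathbb F$, so that $|\mathcal H|\ge Q^4$. Write $h_\ell(\sigma)$ for the first $\ell$ bits of $h(\sigma)$. For uniform $h\in\mathcal H$, the values $h_\ell(\sigma)$, $\sigma\in\Sigma_V$, are uniform and pairwise independent.

For each scale $\ell\in[g]$, create the tasks

$$T_\ell:=\{(\ell,v,h,y): v\in V,\ h\in\mathcal H,\ y\in\{0,1\}^\ell\}.$$

Thus $|T_\ell|=2^\ell R$, where $R:=|V||\mathcal H|$. For $u\in U$, the *window* $T_\ell(u)$ consists of the tasks of $T_\ell$ whose vertex $v$ is adjacent to $u$. Such a task *agrees* with a label $a\in\Sigma_U$ if $h_\ell(\pi_{uv}(a))=y$.

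For every window and every subset $e$ of it such that no label agrees with more than $Q$ tasks of $e$, create a two-valued arm with set $e$. All singletons are arms, so the collection is separated.

**Completeness.** Suppose that $\sigma$ satisfies every edge. Let $S$ consist of the tasks $(\ell,v,h,h_\ell(\sigma_v))$ for all $\ell,v,h$, so that $|S|=gR$. Every task of $S$ in a window of $u$ agrees with $\sigma_u$. Hence $|S\cap e|\le Q$ for every arm, and (1) gives

$$C_\lambda(\mathbb M)\ge gR/Q. \tag{4}$$

**Soundness.** Suppose that every labeling satisfies at most a fraction $\delta$ of the edges. Fix any $S$ with $|S|>1$. Call a scale $\ell$ *dense* if $|S\cap T_\ell|\ge\beta|T_\ell|$.

*Claim. If $\ell$ is dense, then some arm $e\subseteq S$ has size $b:=2^\ell Q/16$.*

To prove the claim, put $q=2^\ell$. Let $f_v(h,y)$ be the indicator of $(\ell,v,h,y)\in S$, and define

$$\rho_v:=\mathbb E_{h,y}f_v(h,y),\qquad \alpha_v(\sigma):=\mathbb E_hf_v(h,h_\ell(\sigma)).$$

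By pairwise independence, the functions $\chi_\sigma(h,y)=q\,\mathbf 1\{h_\ell(\sigma)=y\}-1$ are orthogonal under the uniform measure, with squared norm $q-1$. We have $\langle f_v,\chi_\sigma\rangle=\alpha_v(\sigma)-\rho_v$. Bessel's inequality then gives $\sum_\sigma(\alpha_v(\sigma)-\rho_v)^2\le q$. Hence the list

$$\mathcal L_v:=\{\sigma\in\Sigma_V:\alpha_v(\sigma)>\rho_v+\beta/4\}$$

has at most $16q/\beta^2$ elements.

For $u\in U$, let $v\sim u$ denote a uniform neighbor, and set

$$\rho_u:=\mathbb E_{v\sim u}\rho_v,\qquad r_u:=\max_{a\in\Sigma_U}\mathbb P_{v\sim u}\big(\pi_{uv}(a)\in\mathcal L_v\big).$$

Give each $u$ its maximizing label, and give each $v$ a uniform element of $\mathcal L_v$ (any label if the list is empty). In expectation, this satisfies at least a fraction $\beta^2\,\mathbb E_ur_u/(16q)$ of the edges. Therefore

$$\mathbb E_ur_u\le16q\delta/\beta^2\le16Q^{-3}\le\beta/4 .$$

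Biregularity and density give $\mathbb E_u\rho_u\ge\beta$. So some $u$ has $\rho_u\ge r_u+3\beta/4$. For this $u$ and every label $a$,

$$\mathbb E_{v\sim u}\,\alpha_v(\pi_{uv}(a))\ \le\ \rho_u+\beta/4+r_u\ \le\ 2\rho_u .$$

The set $S\cap T_\ell(u)$ has $\rho_uq|\mathcal H|\deg(u)\ge\frac34qQ^2\ge b$ tasks. By the last display, at most $2\rho_u|\mathcal H|\deg(u)$ of them agree with any given label, which is a fraction $2/q$.

Let $e$ be a uniformly random $b$-subset of $S\cap T_\ell(u)$. A given label agrees with at least $Q$ of its tasks with probability at most

$$\binom bQ\Big(\frac2q\Big)^Q\le\Big(\frac{3b}{Q}\cdot\frac2q\Big)^Q=\Big(\frac38\Big)^Q<2^{-Q}.$$

A union bound over the labels shows that some choice of $e$ is an arm. This proves the claim.

The scales that are not dense contain, in total, at most $\beta\cdot2QR=2R/Q$ tasks of $S$. If no scale is dense, a singleton arm gives $c_\lambda(S)\le|S|\le2R/Q$.

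Otherwise, let $\ell$ be the largest dense scale. Then $|S|\le2^{\ell+1}R+2R/Q\le2^{\ell+2}R$. Also $|S|\ge\beta2^\ell R\ge2^\ell Q^2\ge2b$, so the arm from the claim leaves at least $b$ tasks of $S$ on each side. By (1), $c_\lambda(S)\le2^{\ell+2}R/b$. Since $S$ was arbitrary,

$$C_\lambda(\mathbb M)\le64R/Q. \tag{5}$$

**Size.** By (4), (5) and (1), the gap is at least $g/64$ for $C_\lambda$ and at least $g/128$ for $\widetilde C_\lambda$. A window has at most $2^{c_1g}$ tasks, for a constant $c_1$. Listing the subsets of all windows, we build the collection in time $n^{O(g)}2^{O(2^{c_1g})}$.

For constant $g$, this time is polynomial, which proves (a). For $g=\lfloor c_1^{-1}\log_2\log_2n\rfloor$, the time is $n^{O(\log\log n)}$, and the same bound holds for $MK$. Then $\log\log(MK)=O(g)$, which proves (b). ∎

#### B.1.6 Proof of Theorem 3.6

We use the means $1/2+\delta z$ with *values* $z\in\{-2,\dots,2\}$. As $\delta\to0$, the Hellinger distance between values $z$ and $z'$ is $(1+o(1))\delta|z-z'|$. Since $\kappa<2$, we can fix $\delta$ and $\lambda$ so that this distance is less than $\lambda$ when $|z-z'|\le1$, and at least $\kappa\lambda$ otherwise.

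Take a graph with vertex set $V$, $|V|=n$, and independence number $\alpha$. Fix an integer $r>3/\xi$. The tasks are the tuples $x\in V^r$ and two extra tasks $\oplus,\ominus$. There are two kinds of arms.

- For each task, a *singleton arm* has value $2$ on that task and $0$ on all others. These arms make the collection $\lambda$-separated.
- For each $j\in[r]$ and each edge $\{a,b\}$, an *edge arm* has value $2$ if $x_j=a$, value $-2$ if $x_j=b$, and value $0$ on the other tuples. It has value $1$ on $\oplus$ and $-1$ on $\ominus$.

Let $I$ be a maximum independent set, and let $S=I^r\cup\{\oplus,\ominus\}$. On $S$, each edge arm omits one of the values $\pm2$. If it omits $-2$, then only $\ominus$ is separated from $\oplus$, and the other case is symmetric. Under a singleton arm, a task of value $0$ is separated from at most one task. Hence $C_\lambda(\mathbb M)\ge\alpha^r$.

Conversely, suppose that $c_{\kappa\lambda}(S)>rn^2$. Under an edge arm, every task is $\kappa\lambda$-separated from all tasks of value $2$ or from all tasks of value $-2$. So one of these two classes has fewer than $|S|/(rn^2)$ members in $S$. Delete such a class for each of the at most $rn^2/2$ edge arms. At least $|S|/2$ tasks remain, and in each position the remaining tuples use an independent set of vertices. Thus $|S|\le2\alpha^r+4$. A singleton arm shows that $c_{\kappa\lambda}(S)\le|S|$. Therefore

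$$C_{\kappa\lambda}(\mathbb M)\le\max(rn^2,\ 2\alpha^r+4).$$

Since $M=n^r+2$, the theorem follows from Lemma A.3 with parameter $\xi/2$. ∎

### B.2 Proofs of Section 4

#### B.2.1 Proof of Theorem 4.1

Put $A=1/\varepsilon$ and $\gamma'=(1-\varepsilon)\gamma$. For a prior $v$, let $V_k(v):=\sum_iv_i\|\phi_{ik}-m_k(v)\|^2$.

**The algorithm is well defined.** Expanding the squares gives

$$I_k(z)=2V_k(\bar z)+\tfrac12\|m_k(u)-m_k(\omega)\|^2. \tag{6}$$

The bracket in the definition of $G_w$ therefore equals

$$2\sum_i\bar z_i\|\phi_{ik}-m_k(w)\|^2+\tfrac12\|m_k(u)-m_k(\omega)\|^2,$$

which is convex in $z$. So $\mathbb E_{k\sim p}G_w(z,k)$ is concave in $z$, linear in $p$, and $O(\gamma)$-Lipschitz in the $\ell_1$ norm. Saddle-point mirror descent finds $(z_t,p_t)$ in $O(\gamma^2\eta^{-2}\log(MK))$ iterations (Bubeck, 2015, Section 5.2). The update keeps $w$ a prior with full support, because $\sum_iw_iy_i=0$ and $|sy_i|\le2s<1$.

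**A poor solution implies that $w$ is far from the optimum.** Let $z^*=(u^*,\omega^*)$ maximize $F_\gamma$ over $\mathcal Z$, with value $F^*$. Let $v=\bar z^*$ and $b_k=\|m_k(v)-m_k(w)\|^2$.

Call round $t$ *poor* if $F_{\gamma'}(z_t)<F^*-\eta$. Since $\min_kG_w(z_t,k)\le F_{\gamma'}(z_t)$, in a poor round we have

$$\mathbb E_{k\sim p_t}\big[\Delta_{u^*}(k)-\gamma'I_k(z^*)-2\gamma'b_k\big]<F^*-\frac\eta2\le\mathbb E_{k\sim p_t}\big[\Delta_{u^*}(k)-\gamma I_k(z^*)\big]-\frac\eta2 .$$

By (6), $I_k(z^*)\ge2V_k(v)$. Rearranging and dividing by $2\varepsilon\gamma$, we obtain

$$\mathbb E_{k\sim p_t}\big[(A-1)b_k-V_k(v)\big]>\frac{A\eta}{4\gamma}. \tag{7}$$

**The potential grows in poor rounds.** Let $\Phi(w):=\prod_iw_i^{Av_i}\le1$. Given $k$ and $j$, the update multiplies $\Phi$ by $\psi(\sigma s)$, where $\psi(x):=\prod_i(1+xy_i)^{Av_i}$. We have $\psi(0)=1$ and

$$\psi''(0)=A^2\Big(\sum_iv_iy_i\Big)^2-A\sum_iv_iy_i^2 .$$

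Summed over the coordinates $j$, this equals $A^2b_k-A(V_k(v)+b_k)$. Hence (7) gives

$$\mathbb E_{k,j}\,\psi''(0)>\frac{A^2\eta}{4\gamma D}=128A^2\zeta .$$

Since $|y_i|\le2$, the Taylor coefficients of $(1+xy_i)^{Av_i}$ are bounded in absolute value by those of $(1-2x)^{-Av_i}$. So the coefficients of $\psi$ are bounded by those of $(1-2x)^{-A}$, the $n$-th of which is at most $(2A)^n$.

Averaging over $\sigma$ cancels the odd terms. Since $As=\sqrt\zeta\le1/16$, the even terms of order at least four contribute at most $2(2As)^4=32\zeta^2$ in absolute value. In a poor round, therefore,

$$\mathbb E\,\psi(\sigma s)\ \ge\ 1+\tfrac{s^2}2\cdot128A^2\zeta-32\zeta^2\ =\ 1+32\zeta^2 .$$

**Conclusion.** Let $w^t$ be the prior at the start of round $t$. Let $\tau$ be the first round that is not poor, with $\tau=T$ if there is none. Whether round $t$ is poor is determined before its random draws. Thus $\Phi(w^{t\wedge\tau})(1+32\zeta^2)^{-(t\wedge\tau)}$ is a submartingale, and

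$$M^{-A}=\Phi(w^0)\le\mathbb P(\tau<T)+(1+32\zeta^2)^{-T}.$$

By the choice of $T$, the last term is at most $e^{-\zeta^2T}\le(2M)^{-A}\le\frac12M^{-A}$. So a single run succeeds with probability at least $\frac12M^{-1/\varepsilon}$, and all the runs fail with probability at most $\delta$. ∎

#### B.2.2 Proof of Theorem 4.2

Let $t=1/\varepsilon-1\ge3$. Take a graph on $[n]$ that has a dominating set of size $t$, and let $N[j]$ be the closed neighborhood of $j$. Set

$$\tau=\frac1{16},\qquad a=\frac t{4(t-1)},\qquad \eta=\frac1{64t^3n}.$$

The tasks are the vertices. For each vertex $j$ we create three arms, with means $\mu_{ik}=1-\Delta_i(k)$, where

$$\Delta_i(\mathsf o_j)=\tfrac14\mathbf 1\{i\ne j\},\qquad \Delta_i(\mathsf s_j)=\tau+a\mathbf 1\{i=j\},\qquad \Delta_i(\mathsf c_j)=\tau\Big(1-\tfrac1{2t}+\mathbf 1\{i\in N[j]\}\Big).$$

These are the true gaps, since $\mathsf o_i$ has mean one in task $i$. The construction takes time $O(n^2)$.

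The coefficient $\mathrm{dec}^{\rm sq}_\gamma$ is the maximum, over priors $u$, of the smallest *value* $\Delta_u(k)-\gamma\operatorname{Var}_{i\sim u}(\mu_{ik})$ of an arm.

First, take $\gamma=4$, and let $u$ be uniform on a dominating set of size $t$.

- The value of $\mathsf o_j$ is $(1-u_j)^2/4\ge\tau$.
- The value of $\mathsf s_j$ is $\tau+au_j(1-4a(1-u_j))$. This equals $\tau$, because $u_j\in\{0,1/t\}$.
- With $x=u(N[j])\ge1/t$, the value of $\mathsf c_j$ is at least $\tau+\tau(\frac34x-\frac1{2t})\ge\tau$.

Hence $\mathrm{dec}^{\rm sq}_4\ge\tau$. An algorithm with the stated guarantee must then return a prior $u$ under which every arm has value at least $\tau-\eta$ at $\gamma'=4t/(t+1)$.

Fix any vertex $j$. The arm $\mathsf c_j$ forces $u(N[j])\ge\frac1{2t}-16\eta\ge\frac1{4t}$. So some $i\in N[j]$ has $u_i\ge1/(4tn)$. The value of $\mathsf s_i$ at $\gamma'$ is

$$\tau+\frac a{t^2-1}\,u_i\,(t^2u_i-1).$$

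If $u_i\le1/(2t^2)$, this is at most $\tau-1/(32t^3n)=\tau-2\eta$, a contradiction. Therefore the vertices with $u_i>1/(2t^2)$ form a dominating set, and there are fewer than $2t^2$ of them. A running time of $O(M^{1/\varepsilon-1-\xi})=O(n^{t-\xi})$ would thus contradict Lemma A.4. ∎
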